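# A Short Proof of the Pathwise Estimation Theorem for Random Coefficients in Mixed Variational Problems, with a Corrected Moment Bound

Claude

*Autonomous unpublished manuscript*

Gong, Khan, Sama and Zălinescu estimate a random coefficient in a mixed variational problem by minimizing a regularized energy least-squares functional for each realization. Under their coercivity assumptions, we give a short proof that the functional is convex and that the regularized minimizer exists, is unique, and is characterized by a variational inequality. The minimizer is measurable when the data and the closed convex constraint sets are measurable. The proof uses the Lax–Milgram lemma, one equation tested twice, and the parallelogram law. It needs no derivative of the solution map, no compactness, and no measurable selection theorem.

The last assertion of their pathwise theorem, square integrability of the minimizer, is false as printed. For square integrable data and a square integrable feasible coefficient, the minimizer belongs to $L^{4/3}$, and this exponent is optimal. It belongs to $L^2$ if, in addition, the observed displacement has finite expected energy at that coefficient. This covers essentially bounded feasible coefficients and observations with a finite fourth moment.

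*Keywords:* Mixed variational problems, stochastic inverse problems, energy least squares, measurable minimizers, regularization.

*2020 Mathematics Subject Classification:* 35R30, 49N45, 49J55, 65J20.

## 1. Introduction

The aim of this paper is an elementary proof of the theory behind the inversion method of Gong, Khan, Sama and Zălinescu [4]. The method is motivated by elasticity imaging, where a tumor is located by recovering the shear modulus of tissue from its observed deformation. Soft tissue is nearly incompressible, so the model is a mixed problem for a displacement and a pressure. Variation between patients and measurement noise make the coefficient and the data random.

In [4], the coefficient is estimated by minimizing a regularized energy least-squares (ELS) functional. The analysis begins with its convexity [4, Theorem 4.1] and culminates in the pathwise theorem [4, Theorem 5.1]. That theorem states that each realization has a unique minimizer, characterized by a variational inequality, and that these minimizers form a measurable, square integrable map. We treat both theorems, together with the existence results between them.

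### 1.1. Literature review

Kohn and Lowe [11] gave an early variational method for identifying elliptic coefficients. Knowles [10] studied a convex energy functional for scalar equations, including formulas for the difference of two of its values. Gockenbach and Khan [3] proved convexity in an abstract coercive setting. Jadamba et al. treated saddle point problems in [8] and random diffusion coefficients in [9]. Harrach [7, Lemma 2] obtained the supporting hyperplane inequality for symmetric measurements of a coercive problem by expanding the energy of the difference of two solutions. Our Theorem 3.1 adapts the ideas of [7, 10] to an indefinite form, with a two-sided estimate of the remainder.

Gwinner and Raciti [6] studied the measurability of solutions of variational inequalities on random sets, and [4] relies on a result of this kind [5, Theorem 6.1.1]. Another general route goes through normal integrands and selection theorems; see Castaing and Valadier [2] and Bittar et al. [1]. We combine two classical devices instead. One is the parallelogram argument from the Hilbert space projection theorem. The other is the choice of the first suitable term of a dense sequence, as used by Kuratowski and Ryll-Nardzewski [12].

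### 1.2. Main contributions

Under the assumptions (2.1) on the forms, we obtain the following.

(i) One inequality gives the convexity, the continuity and the derivative of the ELS functional (Theorem 3.1).

(ii) The regularized problem on a nonempty closed convex set is uniquely solvable whenever the regularizing Hilbert space embeds continuously into the coefficient space (Theorem 4.1). Theorems 4.1–4.3 of [4] follow, without compact embeddings (Corollary 4.2).

(iii) In separable spaces, with measurable data and constraints, the inequality that gives existence also gives measurability (Theorem 5.1). This proves every assertion of [4, Theorem 5.1] except square integrability, under weaker hypotheses.

(iv) That remaining assertion fails under the printed hypotheses (Example 5.4). We prove the optimal conclusion under those hypotheses, which is $L^{4/3}$ integrability. We prove square integrability under the additional finite energy condition (5.4).

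### 1.3. Comparison with the earlier proof

We know of no proof of the pathwise theorem other than that of [4]. The two arguments compare as follows.

| Step | Argument in [4] | Argument here |
|---|---|---|
| Convexity and gradient | Two derivatives of the solution map, with proof referred to [9], then a Hessian computation | Equation (3.4), tested twice |
| Existence | Compact embedding, weak limits of states, passage to the limit in the equations and the objective | Parallelogram inequality (4.1) |
| Measurability | Measurability of the state, then [5, Theorem 6.1.1] | Inequality (4.1) again |
| Moments | Strong monotonicity of the gradient and Young's inequality | Comparison of two objective values |

No result of [4] is used below. Apart from basic Hilbert space and integration theory, we quote only the Lax–Milgram lemma.

## 2. The mixed problem and its random versions

Let $B$ be a real Banach space, $K\subset B$ a nonempty convex set, and $V,Q$ real Hilbert spaces. Let $a:B\times V\times V\to\mathbb R$ be trilinear and symmetric in its last two arguments. Let $b:V\times Q\to\mathbb R$ and $c:Q\times Q\to\mathbb R$ be bounded bilinear forms, with $c$ symmetric. We suppose that, for some $\alpha,\beta>0$ and all $u,v\in V$ and $q\in Q$,

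$$a(\ell,v,v)\ge\alpha\|v\|_V^2\quad(\ell\in K),\qquad c(q,q)\ge\alpha\|q\|_Q^2, \tag{2.1a}$$

$$|a(\ell,u,v)|\le\beta\|\ell\|_B\|u\|_V\|v\|_V\quad(\ell\in B). \tag{2.1b}$$

These are the assumptions (2.1) of [4], with $\alpha=\min\{\kappa_1,\varsigma_1\}$ and $\beta=\kappa_2$.

Given $\ell\in K$, $f\in V^*$ and $g\in Q^*$, the mixed problem asks for $w=(u,p)$ in the Hilbert space $W:=V\times Q$ such that

$$a(\ell,u,v)+b(v,p)=\langle f,v\rangle,\qquad b(u,q)-c(p,q)=\langle g,q\rangle$$

for all $(v,q)\in W$. Put $F(v,q):=\langle f,v\rangle+\langle g,q\rangle$, so that $\|F\|^2=\|f\|_{V^*}^2+\|g\|_{Q^*}^2$. Define the symmetric form

$$T_\ell\big((u,p),(v,q)\big):=a(\ell,u,v)+b(v,p)+b(u,q)-c(p,q).$$

The problem then reads

$$T_\ell(w,\cdot)=F. \tag{2.2}$$

**Lemma 2.1.** *For each $\ell\in K$, problem (2.2) has a unique solution $w(\ell)=(u(\ell),p(\ell))$. It depends linearly on $F$, and $\|w(\ell)\|_W\le\|F\|/\alpha$.*

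**Proof.** Changing the sign of the test pressure cancels the terms in $b$:

$$T_\ell\big((v,q),(v,-q)\big)=a(\ell,v,v)+c(q,q)\ge\alpha\|(v,q)\|_W^2. \tag{2.3}$$

The Lax–Milgram lemma says that if $A$ is a bounded bilinear form on $W$ with $A(y,y)\ge\alpha\|y\|_W^2$, then for each $L\in W^*$ the equation $A(w,\cdot)=L$ has a unique solution, and $\|w\|_W\le\|L\|/\alpha$. Apply it with $A(w,(v,q))=T_\ell(w,(v,-q))$ and $L(v,q)=F(v,-q)$. □

Let $(\Omega,\mathbb F,\mathbb P)$ be a probability space. Both random problems of [4] are instances of (2.2).

- The *pathwise problem* is (2.2) with loads $f_\omega,g_\omega$, for a fixed $\omega\in\Omega$.
- The *integral problem* has loads $f\in L^2(\Omega;V^*)$ and $g\in L^2(\Omega;Q^*)$. The spaces $B,V,Q$ are replaced by $L^\infty(\Omega;B)$, $L^2(\Omega;V)$, $L^2(\Omega;Q)$, and $a,b,c,F$ by their expectations. The set $K$ is replaced by a nonempty convex set $\mathbb K\subset L^\infty(\Omega;B)$ of $K$-valued maps. By the Cauchy–Schwarz inequality, all the assumptions persist with the same constants.

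## 3. Analytic properties of the energy functional

For an observation $z=(\tilde z,\hat z)\in W$, the ELS functional is

$$\begin{aligned}J(\ell)&:=\tfrac12T_\ell\big(w(\ell)-z,w(\ell)-z\big)\\&=\tfrac12a(\ell,u(\ell)-\tilde z,u(\ell)-\tilde z)+b(u(\ell)-\tilde z,p(\ell)-\hat z)-\tfrac12c(p(\ell)-\hat z,p(\ell)-\hat z).\end{aligned}$$

Expanding the first line with (2.2), and using Lemma 2.1, we get

$$J(\ell)=\tfrac12a(\ell,\tilde z,\tilde z)+\tfrac12F(w(\ell))+\gamma,\qquad |F(w(\ell))|\le\|F\|^2/\alpha. \tag{3.1}$$

Here $\gamma:=b(\tilde z,\hat z)-\frac12c(\hat z,\hat z)-F(z)$ does not depend on $\ell$. In particular, $J$ is bounded below on $K$. For $\ell\in K$, define $G_\ell\in B^*$ by

$$G_\ell(h):=\tfrac12a(h,\tilde z,\tilde z)-\tfrac12a(h,u(\ell),u(\ell))=-\tfrac12a(h,u(\ell)+\tilde z,u(\ell)-\tilde z). \tag{3.2}$$

**Theorem 3.1.** *For all $\ell,m\in K$,*

$$0\le J(m)-J(\ell)-G_\ell(m-\ell)\le\frac{\beta^2\|F\|^2}{2\alpha^3}\,\|m-\ell\|_B^2. \tag{3.3}$$

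*Consequently, $J$ is convex and continuous on $K$, and $G_\ell$ is its Fréchet derivative at $\ell$ relative to $K$.*

**Proof.** Write $h=m-\ell$ and $(e,r)=w(m)-w(\ell)$. Subtracting the two state equations gives

$$T_m\big((e,r),(v,q)\big)=-a(h,u(\ell),v)\qquad\text{for all }(v,q)\in W. \tag{3.4}$$

First test with $w(m)$. Since $T_m$ is symmetric,

$$F(w(m))-F(w(\ell))=-a(h,u(\ell),u(m)).$$

By (3.1) and (3.2), the middle term of (3.3) therefore equals $R/2$, where $R:=-a(h,u(\ell),e)$.

Next test with $(e,-r)$. By (2.3), (2.1b) and Lemma 2.1,

$$\alpha\|e\|_V^2\le R\le\frac{\beta\|F\|}{\alpha}\|h\|_B\|e\|_V.$$

Thus $R\ge0$ and $\|e\|_V\le\beta\|F\|\|h\|_B/\alpha^2$. Inserting the latter bound on the right proves (3.3).

Continuity and differentiability follow at once. By the left inequality, $J$ is the pointwise maximum of the affine functions $J(\ell)+G_\ell(\,\cdot-\ell)$, $\ell\in K$, so it is convex. □

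## 4. Regularized formulations of the inverse problem

Let $H$ be a real Hilbert space continuously embedded in $B$, and let $\kappa>0$. On $K\cap H$, with the topology of $H$, consider

$$J_\kappa(\ell):=J(\ell)+\frac\kappa2\|\ell\|_H^2.$$

This functional is continuous and bounded below. If $S\subset K\cap H$ is convex and $\ell,m\in S$, then the convexity of $J$ and the parallelogram law give

$$\frac\kappa4\|\ell-m\|_H^2\le J_\kappa(\ell)+J_\kappa(m)-2J_\kappa\Big(\frac{\ell+m}2\Big)\le J_\kappa(\ell)+J_\kappa(m)-2\inf_SJ_\kappa. \tag{4.1}$$

**Theorem 4.1.** *Let $S\subset K\cap H$ be nonempty, convex, and closed in $H$. Then $J_\kappa$ has a unique minimizer on $S$. A point $\bar\ell\in S$ is this minimizer if and only if*

$$G_{\bar\ell}(\ell-\bar\ell)+\kappa(\bar\ell,\ell-\bar\ell)_H\ge0\qquad\text{for all }\ell\in S. \tag{4.2}$$

**Proof.** By (4.1), a minimizing sequence is Cauchy. Its limit lies in $S$ and is a minimizer by continuity. Uniqueness also follows from (4.1).

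Let $D$ denote the left side of (4.2) for given $\bar\ell,\ell\in S$. By (3.3), there is a constant $C$ such that

$$tD\le J_\kappa\big(\bar\ell+t(\ell-\bar\ell)\big)-J_\kappa(\bar\ell)\le tD+Ct^2\qquad(0\le t\le1).$$

Taking $t=1$ proves sufficiency. Dividing by $t$ and letting $t\downarrow0$ proves necessity. □

**Corollary 4.2.** *For square integrable loads and observations, the ELS functional of the integral problem is convex on $\mathbb K$. If $\mathbb K$ is a closed subset of a Hilbert space $\mathbb H$ continuously embedded in $L^\infty(\Omega;B)$, then the sum of this functional and $\frac\kappa2\|\cdot\|_{\mathbb H}^2$ has a unique minimizer on $\mathbb K$.*

**Proof.** Apply Theorems 3.1 and 4.1 to the integral problem. □

This contains [4, Theorems 4.1 and 4.3]. Taking $\mathbb H=H$, regarded as a space of constant random variables, gives [4, Theorem 4.2].

## 5. The pathwise estimation theorem

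From now on, $V$, $Q$ and $H$ are separable, and the embedding $H\subset B$ is still only assumed continuous. For each $\omega\in\Omega$ we are given loads $f_\omega,g_\omega$, an observation $z_\omega=(\tilde z_\omega,\hat z_\omega)\in W$, and a nonempty convex set $\mathcal K_\omega\subset K\cap H$ that is closed in $H$. We write $F_\omega$, $u_\omega(\ell)$, $J(\omega,\ell)$ and $J_\kappa(\omega,\ell)$ for the corresponding objects, and consider

$$\min_{\ell\in\mathcal K_\omega}J_\kappa(\omega,\ell). \tag{5.1}$$

The map $\mathcal K$ is *measurable* if $\{\omega:\mathcal K_\omega\cap U\ne\emptyset\}\in\mathbb F$ for each open $U\subset H$. A *selection* is a map $\ell$ with $\ell_\omega\in\mathcal K_\omega$ for all $\omega$.

In [4] it is further assumed that $\mathbb P$ is complete, that $K$ is closed, that the embedding is compact, and that each $\mathcal K_\omega$ is bounded and lies in a fixed open set $\mathcal O\subset K\cap H$. We need none of these assumptions. Measurability of $\mathcal K$ is tested there on open subsets of $\mathcal O$, which is equivalent because $U$ can be replaced by $U\cap\mathcal O$.

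**Theorem 5.1.** *In the setting above, the following hold.*

(a) *For every $\omega$, problem (5.1) has a unique solution $\bar\ell_\omega$. It is the only point of $\mathcal K_\omega$ such that*

$$-\tfrac12a\big(\ell-\bar\ell_\omega,\,u_\omega(\bar\ell_\omega)+\tilde z_\omega,\,u_\omega(\bar\ell_\omega)-\tilde z_\omega\big)+\kappa(\bar\ell_\omega,\ell-\bar\ell_\omega)_H\ge0\quad\text{for all }\ell\in\mathcal K_\omega. \tag{5.2}$$

*The first term is the derivative of $J(\omega,\cdot)$ at $\bar\ell_\omega$ in the direction $\ell-\bar\ell_\omega$.*

(b) *If $f,g,z$ and $\mathcal K$ are measurable, then $\bar\ell:\Omega\to H$ is measurable.*

(c) *For every selection $\ell^0$ and every $\omega$,*

$$\kappa\|\bar\ell_\omega\|_H^2\le\kappa\|\ell^0_\omega\|_H^2+a(\ell^0_\omega,\tilde z_\omega,\tilde z_\omega)+\frac2\alpha\|F_\omega\|^2. \tag{5.3}$$

*Suppose, in addition to the hypotheses of* (b), *that $f,g,\tilde z$ are square integrable and that $\ell^0\in L^2(\Omega;H)$. Then $\bar\ell\in L^{4/3}(\Omega;H)$. If also*

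$$\mathbb E\big[a(\ell^0,\tilde z,\tilde z)\big]<\infty, \tag{5.4}$$

*then $\bar\ell\in L^2(\Omega;H)$.*

**Proof.** (a) Apply Theorems 3.1 and 4.1 with $S=\mathcal K_\omega$.

(b) Fix a sequence $(d_j)$ in $K\cap H$ that is dense in that set for the norm of $H$. Put

$$S_n(\omega):=\{\ell\in K\cap H:\operatorname{dist}_H(\ell,\mathcal K_\omega)<1/n\},\qquad \mu_n(\omega):=\inf_{S_n(\omega)}J_\kappa(\omega,\cdot).$$

The sets $S_n(\omega)$ are convex, decrease with $n$, and contain $\mathcal K_\omega$. Hence the real numbers $\mu_n(\omega)$ are nondecreasing and converge to a limit no larger than $J_\kappa(\omega,\bar\ell_\omega)$.

The event $\{d_j\in S_n\}$ is measurable, since it says that $\mathcal K_\omega$ meets an open ball. The function $J_\kappa(\cdot,d_j)$ is measurable, since by Lemma 2.1 it is a continuous function of $(F_\omega,z_\omega)$. As $S_n(\omega)$ is relatively open in $K\cap H$ and $J_\kappa(\omega,\cdot)$ is continuous, the infimum defining $\mu_n(\omega)$ may be taken over the points $d_j\in S_n(\omega)$. Therefore $\mu_n$ is measurable, and so is

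$$\ell^n_\omega:=\text{the first }d_j\in S_n(\omega)\text{ with }J_\kappa(\omega,d_j)<\mu_n(\omega)+1/n.$$

For $k\ge n$, both $\ell^n_\omega$ and $\ell^k_\omega$ lie in $S_n(\omega)$, and (4.1) gives

$$\frac\kappa4\|\ell^n_\omega-\ell^k_\omega\|_H^2\le\mu_k(\omega)-\mu_n(\omega)+\frac2n.$$

Thus $(\ell^n_\omega)$ converges in $H$. Its limit lies in the closed set $\mathcal K_\omega$ and has objective value $\lim_n\mu_n(\omega)\le J_\kappa(\omega,\bar\ell_\omega)$. By uniqueness, the limit is $\bar\ell_\omega$. So $\bar\ell$ is a pointwise limit of countably valued measurable maps, and is strongly measurable.

(c) Insert (3.1) into $J_\kappa(\omega,\bar\ell_\omega)\le J_\kappa(\omega,\ell^0_\omega)$. Cancel $\gamma$ and drop the nonnegative term $a(\bar\ell_\omega,\tilde z_\omega,\tilde z_\omega)$. This gives (5.3), whose right side is integrable under (5.4).

Without (5.4), inequalities (5.3) and (2.1b) still give a constant $C$, independent of $\omega$, such that

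$$\|\bar\ell_\omega\|_H\le C\big(\|\ell^0_\omega\|_H+\|F_\omega\|+\|\ell^0_\omega\|_H^{1/2}\|\tilde z_\omega\|_V\big).$$

The first two terms lie in $L^2\subset L^{4/3}$. The last is a product of an $L^4$ function and an $L^2$ function, so it lies in $L^{4/3}$ by Hölder's inequality. □

**Remark 5.2.** For $\ell^0\in L^2(\Omega;H)$ and $\tilde z\in L^2(\Omega;V)$, condition (5.4) follows from (2.1b) in each of two cases.

(i) $\ell^0\in L^\infty(\Omega;B)$. This holds if $\ell^0$ belongs to the feasible class $\mathbb K$, or if the sets $\mathcal K_\omega$ are bounded in $B$ uniformly in $\omega$. It thus covers the elasticity problem of [4, Section 7], where the shear modulus has a deterministic upper bound.

(ii) $\tilde z\in L^4(\Omega;V)$. The final estimate in the proof of [4, Theorem 5.1] contains $\|f_\omega\|^4+\|g_\omega\|^4+\|\tilde z_\omega\|^4$, although only second moments are assumed there. That estimate yields square integrability when all three fourth moments are finite. Here the fourth moment of $\tilde z$ alone suffices.

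Condition (5.4) says exactly that the expected objective is finite at $\ell^0$, as the next result shows.

**Corollary 5.3.** *Let $f,g,z$ be square integrable and let $\mathcal K$ be measurable. For each selection $\ell\in L^2(\Omega;H)$, the value $\mathbb E[J_\kappa(\cdot,\ell)]$ is defined in $(-\infty,+\infty]$, and it is finite if and only if $\mathbb E[a(\ell,\tilde z,\tilde z)]<\infty$. If it is finite for one such selection, then $\bar\ell$ minimizes it over these selections, uniquely up to null sets.*

**Proof.** Approximate $\ell_\omega$ by the first $d_j$ within distance $1/n$. By continuity, $\omega\mapsto J_\kappa(\omega,\ell_\omega)$ is a pointwise limit of measurable functions. By (3.1), it differs from the nonnegative function $\frac12a(\ell,\tilde z,\tilde z)$ by an integrable function. This proves the first claim.

For the second, $\bar\ell\in L^2(\Omega;H)$ by Theorem 5.1(c). Now integrate $J_\kappa(\omega,\bar\ell_\omega)\le J_\kappa(\omega,\ell_\omega)$, which is strict wherever $\ell_\omega\ne\bar\ell_\omega$. □

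The following example satisfies all the printed hypotheses of [4, Theorem 5.1]. It shows that (5.4) cannot be omitted and that the exponent $4/3$ cannot be increased.

**Example 5.4.** Let $\Omega=\{1,2,\dots\}$, with all subsets measurable and $\mathbb P(\{\omega\})$ proportional to $\omega^{-2}4^{-\omega}$. Put $t=t_\omega:=2^\omega$. Then $\mathbb E[t^2]<\infty$, while $\mathbb E[t^s]=\infty$ for all $s>2$.

Take $V=Q=\mathbb R$, $B=H=\mathbb R^2$, $K=\{\ell:\ell_1\ge\frac12\}$, $\mathcal O=\operatorname{int}K$, and

$$a(\ell,u,v)=\ell_1uv,\qquad b(v,q)=vq,\qquad c(p,q)=pq.$$

Then (2.1) holds and the embedding is compact. Let $f=g=0$, $\hat z=0$ and $\tilde z=\sqrt{2\kappa}\,t$, all of which are square integrable. The state vanishes, so

$$J_\kappa(\omega,\ell)=\kappa t^2\ell_1+\frac\kappa2|\ell|^2.$$

Let $\mathcal K_\omega$ be the segment with endpoints

$$x_\omega=(1,t^{3/2})\qquad\text{and}\qquad\ell^0_\omega=(1+t,0).$$

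Each $\mathcal K_\omega$ is a compact convex subset of $\mathcal O$, the map $\mathcal K$ is measurable, and $\ell^0\in L^2(\Omega;H)$. Moreover,

$$\nabla J_\kappa(\omega,x_\omega)\cdot(\ell^0_\omega-x_\omega)=\kappa\,(t^2+1,\ t^{3/2})\cdot(t,\ -t^{3/2})=\kappa t>0.$$

Hence $\bar\ell_\omega=x_\omega$ by (5.2). It follows that $\mathbb E[|\bar\ell|^s]\ge\mathbb E[t^{3s/2}]=\infty$ for every $s>4/3$. In particular, $\bar\ell\notin L^2(\Omega;H)$.

## 6. Concluding remarks

Convexity, unique solvability, the optimality condition and measurability all follow from the two inequalities (3.3) and (4.1). The moment bound follows from the representation (3.1). For square integrable data and a square integrable selection $\ell^0$, the only term in that bound that can fail to be integrable is $a(\ell^0,\tilde z,\tilde z)$, and Example 5.4 shows that square integrability of the minimizer can then be lost.

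Like [4], we use the coercivity of $c$. The results therefore concern nearly incompressible models, and we make no claim about the case $c=0$.
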